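# The Power of Two Fixed Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large distributed database keeps each dataset on a few servers, so all requests for a dataset must choose among the same few servers. The classical analysis of the power of two choices draws fresh choices for every request and does not apply. Ahmadian, Esfandiari, Mirrokni and Peng (2023) analyzed such a system with $n$ servers, $\Omega(\log n)$ replicas per dataset and i.i.d. requests.

We show that two replicas suffice and that the requests need not be stochastic. Store each dataset on two random servers and send each request to the shorter of its two queues. For every request sequence of polynomial length that is fixed independently of the placement, this rule at speed $1+\epsilon$ has maximum response time $O_\epsilon(\log\log n)$ times the offline optimum, with high probability. No online router achieves a smaller order, and at speed exactly $1$ the ratio of this rule jumps to $\Omega(\log n/\log\log n)$. We also extend the heavily loaded two-choice theorem to arbitrary sequences with repeated requests.

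**Keywords:** load balancing, balls and bins, replication, reappearance dependencies, competitive analysis

## 1. Introduction

Search engines and key-value stores hold far more data than fits on one machine. They divide the data into datasets, copy each dataset to a few servers, and route each request to one of the copies. The time a user waits depends on how well the routing balances the queues.

The standard justification for routing to the shortest queue is the *power of two choices*. If each of $n$ balls enters the less loaded of two random bins, the maximum load is $\log_2\ln n+O(1)$ (Azar et al., 1999). That theorem uses new randomness for each ball. In a database the randomness is spent once, when the data is placed. A popular dataset returns to the same servers again and again, and it meets queues that its own earlier requests helped to create.

Ahmadian et al. (2023) formulated load balancing with a fixed placement. They bounded the total load per server when the requests are i.i.d. from one distribution and each dataset may have $\Omega(\log n)$ replicas. Their motivation, however, is traffic that changes over time and must be answered quickly. This leaves two questions.

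**Q1.** Do two fixed replicas give the power of two choices on *arbitrary* traffic?

**Q2.** Can the guarantee hold for the response time of every request, with only a little spare capacity?

We answer both positively, for the unmodified shortest-queue rule.

### 1.1 Models and motivations

**Placement** Each dataset is stored on at least two and at most $d$ uniformly random servers. The placement never changes.

**Requests** An adversary who does not see the placement chooses $T$ unit-size requests and their arrival times. There is no restriction on popularity, bursts, order or the number of datasets.

**Routing** A router assigns each request to a replica on arrival. GREEDY picks the replica with the shortest queue. The benchmark $\mathrm{OPT}$ is the smallest maximum response time attainable on the same placement, with unit-speed servers and full knowledge of the future.

### 1.2 Our results

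**Theorem 1 (Informal)** *Fix $\epsilon>0$, and let $T\le \mathrm{poly}(n)$ and $2\le d\le\mathrm{polylog}(n)$. For every request sequence, with probability $1-1/\mathrm{poly}(n)$, GREEDY at speed $1+\epsilon$ answers every request within time $O(\log\log n)\cdot\mathrm{OPT}$.*

Both the ratio and the extra speed are necessary.

**Theorem 2 (Informal)** *Let $d=2$. At any constant speed, every online router has ratio $\Omega(\log\log n)$. At speed $1$, GREEDY has ratio $\Omega(\log n/\log\log n)$.*

Our first application is to the bounded-queue model of Agrawal et al. (2024). They proved that queues of size $O(\log n)$ suffice for GREEDY, and designed a different algorithm to reach the optimal size $O(\log\log n)$. We show that GREEDY is already optimal.

**Corollary 3 (Bounded queues)** *Let $d=2$ and fix an integer $g\ge4$. Suppose that in each round at most $n$ distinct datasets are requested, once each, and each server then completes up to $g$ requests. Let GREEDY reject a request when both its queues are full. With queues of capacity $O(\log\log n)$, each request is rejected with probability $O(n^{2-g}\log^3 n)$, however long the system has been running.*

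Our second application lets the benchmark choose its own placement. It extends the worst-case factor $e/(e-1)$, which Ahmadian et al. (2023) proved optimal for total load, to response times under arbitrary traffic.

**Corollary 4 (Best placement in hindsight)** *Fix $0<\epsilon\le1/2$. Suppose there are $n$ datasets with $d$ random replicas each, where $100\epsilon^{-2}\ln n\le d\le\mathrm{polylog}(n)$, and $T\le\mathrm{poly}(n)$. With probability $1-1/\mathrm{poly}(n)$, GREEDY at speed $\frac{1+\epsilon}{1-\epsilon}\cdot\frac e{e-1}$ has maximum response time $O(\log\log n)$ times that of the best unit-speed schedule on the best placement with $d$ replicas per dataset.*

Finally, we consider total load, where additive guarantees are possible.

**Theorem 5 (Informal)** *Suppose nothing is served and each dataset is requested at most $k$ times, in any order. For every $T$, the expected maximum load of GREEDY is at most $T/n+O(k\log\log n)$. For $d=2$ the additive term is optimal.*

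**Remark 6** *The replica counts may be chosen from machine learned advice, and Theorem 1 holds whether or not the advice is correct. The placement must be hidden from the adversary. With $d=2$ and $n^3$ datasets, an adversary who sees it can request any pair of servers, and the $\Omega(\log n)$ lower bound of Azar et al. (1995) applies.*

### 1.3 Related works

**Balls-into-bins** Berenbrink et al. (2006) proved the case $k=1$ of Theorem 5, with the sharp constant. Queueing versions of two choices go back to Vvedenskaya et al. (1996) and Mitzenmacher (2001). These works use independent choices. Bansal et al. (2026) obtain an $O(\log\log n)$ ratio for total load when requests are i.i.d. edges of a known, arbitrary graph, and show that GREEDY fails there. We consider the opposite situation, with a random graph and arbitrary requests.

**Repeated requests** The closest work is that of Agrawal et al. (2024), who call the correlations caused by a fixed placement *reappearance dependencies*. Their model has distinct requests within each round and sufficiently large constant processing rates. Theorem 1 needs neither restriction.

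Cole et al. (1998) and Vöcking (2003) handle balls that are deleted and reinserted on a schedule fixed in advance, with $O(n)$ balls present. In a queue, by contrast, departure times depend on the placement. Bansal and Kuszmaul (2022) show that deletions with reinsertions defeat a broad class of strategies in the heavily loaded case. Nasir et al. (2015) study repeated keys drawn i.i.d.

### 1.4 Technique overview

**A deterministic start** An exponential potential, in the style of Aspnes et al. (1997), shows that only a $1/\mathrm{polylog}(n)$ fraction of the servers become *high*, meaning that their queues exceed $\mathrm{OPT}\cdot O(\log\log n)$. It also lets us restrict attention to a short time window. The potential does not prevent the high servers from clustering and pushing one another higher.

**Closing servers** To rule out a given cluster, we hide it in a much larger set $P$ of servers and *close* all of $P$, diverting requests elsewhere. This can only raise the other queues. The closed system is symmetric under permutations of $P$, so the cluster behaves like a random subset of $P$. This symmetry replaces the missing fresh randomness.

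The main work is to show that closing $P$ creates far fewer than $|P|$ high servers, although there is only an $\epsilon$ fraction of spare capacity. Here we use the sparsity of small sets in a random hypergraph. We also use the fact that a feasible sequence has few very popular datasets.

**A local potential** A familiar way to finish would be to show that the bad part of the graph has small components (Beck, 1991; Bansal et al., 2026). Our argument gives a weaker property: balls in it grow slowly. That suffices if we run the potential again with weights that decay with distance.

**Large loads** Theorem 5 follows the plan of Talwar and Wieder (2014), which combines the potential of Peres et al. (2015) with layered induction. In both steps we restore independence by leaving out a few datasets.

**Organization of the paper** Section 2 gives the model and two deterministic lemmas. Section 3 treats response times and Section 4 treats large loads. Proofs omitted from these sections are in the appendices.

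## 2. Preliminary

**Notation** The servers are $[n]=\{1,\dots,n\}$, with $n\ge3$. We write $y^+=\max\{y,0\}$. Inequalities between vectors are coordinatewise.

### 2.1 Problem formulation

**Placement and requests** Dataset $x$ has $d_x\in[2,d]$ replicas, located at $h(x,1),\dots,h(x,d_x)$. All locations are independent and uniform in $[n]$. Let $N(x)$ be the set of these locations, and let $N(K)=\bigcup_{x\in K}N(x)$. We say that $x$, or a request for $x$, is *inside* $S$ if $N(x)\subseteq S$. The ordered sequence of requests and their arrival times are fixed before $h$ is drawn.

**Routing** GREEDY sends a request for $x$ to the server $h(x,i)$ with the shortest queue, breaking ties by smallest $i$. The *height* of a request is the length of its queue just after it joins.

At speed $\mu$, *ticks* occur at the multiples of $1/\mu$, after any arrivals at that instant. At a tick, each server removes the oldest request from its queue, if there is one, and finishes it by the next tick. A request of height $q$ therefore has response time between $q/\mu$ and $(q+1)/\mu$.

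**Benchmark** Let $B_h$ be the least $B\ge1$ such that, for every $S\subseteq[n]$ and every time interval of any length $\ell$, at most $(\ell+B)|S|$ requests inside $S$ arrive in the interval. An optimal schedule processes these requests on $S$ within time $\ell+\mathrm{OPT}$. Hence $B_h\le\min\{\mathrm{OPT},T\}$.

**Rounds** We mostly analyze a process in rounds. In each round a list of requests is routed by GREEDY, and then each queue $Q_j$ is replaced by $(Q_j-g)^+$, for a fixed integer $g\geq1$. The *peak* $X^t$ is the queue vector of round $t$ just before service.

A round is *$b$-feasible* if, for every $S$, at most $b|S|$ of its requests are inside $S$. By max-flow min-cut, this holds exactly when its requests can be assigned fractionally to their replicas with load at most $b$ per server.

### 2.2 Two deterministic properties

Both lemmas hold for arbitrary nonempty lists of replicas. Part (i) of the first is a standard property of GREEDY; see, for example, Fact 3.2 of Bender et al. (2026).

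To *close* a set $P$ of servers is to remove them from all replica lists and to discard the requests inside $P$.

**Lemma 7 (Coupling)**

*(i) Lowering initial queues or deleting requests never raises a queue. Deleting $m$ requests lowers the sum of the queues by at most $m$ at any moment.*

*(ii) Closing $P$ never lowers the queue of a server outside $P$.*

**Lemma 8 (Draining)** *Let $0<\delta\le1/8$, let $\kappa\ge0$ be an integer, and let $\psi_j\ge0$ be weights. Write $j_r$ for the server to which GREEDY sends request $r$. Suppose that in each round the requests of height greater than $\kappa$ have a fractional assignment $\pi$ to their replicas with*
$$\sum_r\psi_{j_r}\pi_{r,j}\le(1-\delta)g\,\psi_j\qquad\text{for all }j.\tag{1}$$
*If the initial queues are at most $M$, then for every $t\ge1+2M/(g\delta^2)$,*
$$\sum_j\psi_j\exp\Big(\frac{\delta(X^t_j-\kappa)}{2g}\Big)\le\frac2{\delta^3}\sum_j\psi_j .$$

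## 3. Online load balancing

**Theorem 9 (Formal version of Theorem 1)** *For every $\epsilon\in(0,1]$ there is $C_\epsilon=\mathrm{poly}(1/\epsilon)$ with the following property. For every sequence of $T$ requests, with probability at least $1-(nT)^{-10}$, all queue lengths and response times of GREEDY at speed $1+\epsilon$ are at most*
$$C_\epsilon\, B_h\,\ln\big(d\ln(nT)\big).$$

Section 3.1 reduces this to a statement about a short window of rounds, which Section 3.2 proves. Section 3.3 states the lower bounds.

### 3.1 Reduction to a window

**Theorem 10** *Let $0<\delta\le1/8$ and $b=g/(1+8\delta)$. Let $L\ge\max\{\ln n,d,\delta^{-4}\}$ be an integer and put $\tau=L^3$. Fix the requests of $2\tau$ rounds, and let $F$ be the event that all these rounds are $b$-feasible. If every queue starts at $gL^2$, then*
$$\Pr\Big[F\text{ and }\max_jX^{2\tau}_j>250\,\delta^{-4}g\ln L\Big]\le e^{-L}.$$

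**Proof [Proof of Theorem 9]** Put $\delta=\epsilon/32$ and $L=\lceil\max\{12\ln(nT),d,\delta^{-4}\}\rceil$. Fix a power of two $B\in[1,2T]$, and put $g=\lceil4B/\epsilon\rceil$. Divide time into rounds of $g$ ticks, each round ending with a tick. If $B_h\le B$, then every round is $b$-feasible, because
$$\frac g{1+\epsilon}+B\le\Big(1-\frac\epsilon4\Big)g\le b .$$

Let $Q$ be the true queue vector, and let $\widehat Q$ be that of the process in rounds. Let $\sigma$ be the number of ticks so far in the current round. We claim that $Q+\sigma\le\widehat Q+g$ at all times.

- Arrivals preserve this by Lemma 7, since adding a constant to all queues does not affect GREEDY.
- A tick changes $Q_j+\sigma$ to $\max\{Q_j+\sigma,\sigma+1\}$, and $\sigma+1\le g$.
- At the end of a round, $\sigma=g$. Thus $Q\le\widehat Q\le(\widehat Q-g)^++g$, which is the claim at the start of the next round.

If $B_h\le B$, then Lemma 8 with $\psi\equiv1$ and $\kappa=M=0$ gives $\widehat Q\le(2g/\delta)\ln(Ln)\le gL^2$ at all times. For each round containing an arrival, consider the $2\tau$ rounds ending with it, padding the past with empty rounds. By Lemma 7, the process of Theorem 10 on this window dominates $\widehat Q$.

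There are at most $T$ such rounds and at most $2T$ values of $B$. The total failure probability is therefore at most $2T^2e^{-L}\le(nT)^{-10}$. Taking $B\in[B_h,2B_h)$ completes the proof. ■

### 3.2 Analysis

We now prove Theorem 10. Call rounds $\tau+1,\dots,2\tau$ *late*.

Consider any run on at most $n$ servers that starts from queues $gL^2$ and has $(1-\delta)g$-feasible rounds. Lemma 8 with $\psi\equiv1$ and level $0$ gives, for all $t\ge\tau$,
$$\sum_j e^{\delta X^t_j/2g}\le Ln,\qquad\text{and hence}\qquad X^t_j\le\frac{2g}\delta\ln(Ln)\le gL^2.\tag{2}$$
This proves the theorem if $n<L^{100/\delta^3}$. Assume from now on that $n\ge L^{100/\delta^3}$, and set
$$\rho=L^{-60/\delta^2},\qquad\gamma=\rho^{1+\delta},\qquad\beta=L^{15}\rho^\delta,\qquad\kappa=\Big\lceil\frac{2g}\delta\ln\frac{L^4}\gamma\Big\rceil .$$
Then $\gamma\ge L^{-68/\delta^2}$ and $\gamma n\ge L^{90/\delta^3}$. Summing (2) over the late rounds shows that in any such run
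$$\text{at most }\gamma n\text{ servers have a peak of at least }\kappa\text{ in some late round.}\tag{3}$$

**Types of datasets** We may assume that each round has at most $bn$ requests, since otherwise $F$ is impossible. Let $w_{x,t}$ be the number of requests for $x$ in round $t$, and let $w_x=\sum_tw_{x,t}$.

- Call $x$ *light* if $w_x\le g/L^2$, and *heavy* otherwise. There are at most $2L^5n$ heavy datasets.
- Call $x$ *hot in round $t$* if $w_{x,t}>(1+\delta)(d_x-1)b$.
- Let $H$ be the set of servers whose peak is at least $\kappa+g$ in some late round. Call $x$ *trapped* if it is inside $H$.

Only the last notion depends on $h$. Every request of height greater than $\kappa+g$ in a late round belongs to a trapped dataset.

**Lemma 11 (Few hot datasets)** *If some round has at least $\gamma n$ hot datasets, then $\Pr[F]\le e^{-L}$.*

We may therefore assume that every round has fewer than $\gamma n$ hot datasets. Next, light datasets contribute little.

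**Lemma 12 (Light datasets)** *With probability at least $1-e^{-2L}$, either $F$ fails or the following holds for every server $v$: the light trapped datasets with a replica on $v$ have at most $\delta g$ requests in total.*

The main lemma concerns heavy datasets. Given a set $K$ of datasets, call a server *$K$-exposed* if it holds a replica of a heavy trapped dataset outside $K$. Put $p=\lfloor\delta\rho n/2\rfloor$.

**Lemma 13 (Closing)** *Fix $K$ and condition on the locations of its replicas. If $|N(K)|\le p$, then for every $U\subseteq N(K)$,*
$$\Pr[F\text{ and every server of }U\text{ is }K\text{-exposed}]\le\beta^{|U|}+3\tau e^{-\gamma n}.$$

Let $\Gamma$ be the graph on $[n]$ in which two servers are adjacent if they hold replicas of a common heavy trapped dataset. Write $\mathrm{dist}$ for distance in $\Gamma$. Lemma 13 implies that $\Gamma$ rarely branches.

**Lemma 14 (Slow growth)** *With probability at least $1-2e^{-2L}$, either $F$ fails or every server $v$ satisfies $\sum_j(1+\delta)^{-\mathrm{dist}(v,j)}\le L^{22}$.*

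**Proof [Proof of Theorem 10]** Suppose that $F$ and the conclusions of Lemmas 12 and 14 hold. Fix $v$ and put $\psi_j=(1+\delta)^{-\mathrm{dist}(v,j)}$, which is zero at infinite distance. We verify (1) at level $\kappa+g$ for each late round. All relevant requests belong to trapped datasets.

Leave the light requests where GREEDY put them. They contribute at most $\delta g\psi_j$ at server $j$.

Assign the heavy requests by the fractional assignment given by $F$. The replicas of such a request form a clique in $\Gamma$, so $\psi_{j_r}\le(1+\delta)\psi_j$ whenever $\pi_{r,j}>0$. These requests contribute at most $(1+\delta)b\psi_j\le(1-2\delta)g\psi_j$.

Thus (1) holds. By (2), the late rounds begin with queues at most $gL^2$. Lemma 8 and $\psi_v=1$ now give
$$\exp\Big(\frac{\delta(X_v^{2\tau}-\kappa-g)}{2g}\Big)\le2\delta^{-3}L^{22}\le L^{23}.$$
Hence $X_v^{2\tau}\le\kappa+g+46\delta^{-1}g\ln L\le250\,\delta^{-4}g\ln L$. The excluded events have total probability at most $3e^{-2L}\le e^{-L}$. ■

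Lemmas 11–14 and Corollaries 3 and 4 are proved in Appendix C.

### 3.3 Lower bound

**Theorem 15 (Formal version of Theorem 2)** *Let $d=2$. Each of the following holds with probability $1-o(1)$.*

*(1) For every $k\ge1$ there is a random sequence, independent of $h$, that requests $n$ datasets $k$ times each at time $0$. On it $\mathrm{OPT}\le3k$, while any given online router puts $\Omega(k\log\log n)$ requests on one server.*

*(2) There is a sequence of $O(n\log^2n)$ requests on which $\mathrm{OPT}=1$, while GREEDY at speed $1$, with the tie-breaking rule of Section 2.1, has maximum response time $\Omega(\log n/\log\log n)$.*

Part (1) is a reduction to Azar et al. (1999). For part (2), we find a long path of datasets along which the queues build a staircase. See Appendix D.

## 4. The large load regime

In this section nothing is served, so a queue is simply a load. We need only that the locations $h(x,1)$ and $h(x,2)$ are independent and uniform. Any further replicas may be fixed arbitrarily in advance, for instance by the advice-based construction of Ahmadian et al. (2023).

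**Theorem 16 (Formal version of Theorem 5)** *There is an absolute constant $C$ with the following property. If each dataset is requested at most $k$ times, then for all $T$ and all $\lambda\ge0$,*
$$\Pr\big[\text{maximum load}>T/n+Ck(\ln\ln n+\lambda)\big]\le2e^{-\lambda}.$$

Theorem 15(1) shows that the order $k\log\log n$ is optimal. The upper bound rests on two lemmas, proved in Appendix E. Put $\alpha=1/(250k)$.

**Lemma 17** *Let $y_j$ be the load of server $j$ after $t$ requests, minus $t/n$. For every $t$, we have $\mathbb E\sum_j\cosh(\alpha y_j)\le2n$.*

Let $m=\lceil1000\,kn\ln n\rceil$, and let $a_x$ count the requests for $x$ among the last $\min\{m,T\}$ requests. For an integer $\ell\ge0$, let $H_\ell$ be the set of servers with final load at least $\lceil T/n\rceil+\ell$. Define
$$Z_\ell=\sum_xa_x\mathbf 1\{h(x,1),h(x,2)\in H_\ell\}.$$

**Lemma 18** *For every even $q\ge2$, every $\nu\ge q$ and every $s>0$,*
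$$\Pr\big[|H_\ell|\le\nu\text{ and }Z_{\ell+2k}\ge qk+s\big]\le\big(4m(2\nu/n)^{3/2}/s\big)^q .$$

**Proof [Proof of Theorem 16]** By Lemma 17, at any fixed time the maximum load exceeds the average by $\ell$ or more with probability at most $4ne^{-\alpha\ell}$. This settles the cases of bounded $n$ and of $\lambda\ge\ln n$.

The same bound shows that, with probability at least $1-4n^{-3}$, no load exceeds $T/n$ before the last $m$ requests. On this event $Z_\ell$ counts every request of height greater than $\lceil T/n\rceil+\ell$. Therefore
$$k|H_{\ell+k}|\le Z_\ell\qquad\text{and}\qquad\text{maximum load}\le\lceil T/n\rceil+\ell+Z_\ell .$$

Apply Lemma 18 with $q=2\lceil\ln n\rceil$ and $s=4em(2\nu/n)^{3/2}$. Except with probability $n^{-2}$,
$$|H_\ell|\le\nu\quad\Longrightarrow\quad|H_{\ell+3k}|\le\max\{2q,\;\Lambda n(\nu/n)^{3/2}\},$$
where $\Lambda=\Theta(\log n)$.

Start from $\nu_0=n/(4\Lambda^2)$. Each step raises $\Lambda^2\nu/n$ to the power $3/2$ until $\nu=2q$, which takes $O(\log\log n)$ steps. Then apply Lemma 18 once more, with exponent $4$ and $s=k$. It gives $Z<5k$ at a level $2k$ higher, except with probability $\mathrm{polylog}(n)/n^2$.

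Thus, for each fixed $\ell$, with probability at least $1-1/n$, the bound $|H_\ell|\le\nu_0$ implies a maximum load of at most $T/n+\ell+O(k\log\log n)$. Finally, Lemma 17 gives $\Pr[|H_\ell|>\nu_0]\le16\Lambda^2e^{-\alpha\ell}$. This is at most $e^{-\lambda}$ for some $\ell=O(k(\ln\ln n+\lambda))$. Since $1/n\le e^{-\lambda}$, the theorem follows. ■

## 5. Conclusion

The power of two choices does not require fresh randomness. Two random replicas, placed once, let the shortest-queue rule stay within an optimal $O(\log\log n)$ factor of the offline schedule on any oblivious sequence of polynomial length, given any fixed fraction of spare capacity.

Three questions remain. First, Lemma 7 fails for indivisible requests of different sizes, so weighted requests need another argument. Second, our bound does not improve with $d$, whereas the classical bound improves by a factor of $\log d$. Third, Theorem 9 requires all replica locations to be random. An extension to the partly deterministic placement of Ahmadian et al. (2023) could carry their full dependence on prediction error over to response times.

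## References

K. Agrawal, W. Kuszmaul, Z. Wang, and J. Zhao. Distributed load balancing in the face of reappearance dependencies. In *SPAA*, 2024.

S. Ahmadian, H. Esfandiari, V. Mirrokni, and B. Peng. Robust load balancing with machine learned advice. *JMLR*, 24, 2023.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.

Y. Azar, A. Broder, A. Karlin, and E. Upfal. Balanced allocations. *SIAM J. Comput.*, 29(1), 1999.

N. Bansal and W. Kuszmaul. Balanced allocations: The heavily loaded case with deletions. In *FOCS*, 2022.

N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Struct. Algorithms*, 2(4), 1991.

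M. A. Bender, W. Kuszmaul, E. Shi, and R. Silver. History-independent load balancing. arXiv:2602.11953, 2026.

P. Berenbrink, A. Czumaj, A. Steger, and B. Vöcking. Balanced allocations: The heavily loaded case. *SIAM J. Comput.*, 35(6), 2006.

R. Cole, A. Frieze, B. Maggs, M. Mitzenmacher, A. Richa, R. Sitaraman, and E. Upfal. On balls and bins with deletions. In *RANDOM*, 1998.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 13(2), 1998.

M. Mitzenmacher. The power of two choices in randomized load balancing. *IEEE Trans. Parallel Distrib. Syst.*, 12(10), 2001.

M. A. U. Nasir, G. De Francisci Morales, D. García-Soriano, N. Kourtellis, and M. Serafini. The power of both choices: Practical load balancing for distributed stream processing engines. In *ICDE*, 2015.

Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Struct. Algorithms*, 47(4), 2015.

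K. Talwar and U. Wieder. Balanced allocations: A simple proof for the heavily loaded case. In *ICALP*, 2014.

B. Vöcking. How asymmetry helps load balancing. *J. ACM*, 50(4), 2003.

N. D. Vvedenskaya, R. L. Dobrushin, and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: An asymptotic approach. *Probl. Peredachi Inf.*, 32(1), 1996.

## Appendix A. Probabilistic tools

A binomial variable with mean at most $s/6$ is at least $s$ with probability at most $2^{-s}$. We also use the following consequences of negative association.

**Lemma 19 (Dubhashi and Ranjan, 1998)** *Throw balls independently into bins. Let $Y$ count the bins, in a given set, that receive at least $\ell$ balls. Then $\Pr[Y=0]\le e^{-\mathbb EY}$, and $\Pr[Y\le(1-\epsilon)\mathbb EY]\le e^{-\epsilon^2\mathbb EY/2}$ for $0<\epsilon<1$.*

**Lemma 20** *Fix an integer $b\ge3$. A round of at most $n$ requests for distinct datasets is $b$-feasible except with probability $O(n^{1-b})$.*

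**Proof** A violating set has size $s$ with $1\le s<n/b$. One of size $s$ exists with probability at most
$$\binom ns\binom n{bs}\Big(\frac sn\Big)^{2bs}\le\Big(e^{b+1}b^{-b}(s/n)^{b-1}\Big)^s .$$
The base is at most $e^{b+1}b^{1-2b}<1/4$. So the sum over $s$ is $O\big(\sum_s(s/n)^{b-1}4^{-s}\big)=O(n^{1-b})$. ■

## Appendix B. Missing proofs from Section 2

**Proof [Proof of Lemma 7]** (i) For two integer queue vectors, let $\Delta=\sum_j(Q_j-Q'_j)^+$. Serving both does not increase $\Delta$, and neither does routing a request only in $Q'$. Routing a request only in $Q$ increases $\Delta$ by at most $1$.

Suppose both route the same request, to $j$ and $j'$ respectively. The $j$th term increases only if $j\ne j'$ and $Q_j\ge Q'_j$. In that case
$$Q_{j'}\ge Q_j\ge Q'_j\ge Q'_{j'} .$$
The two outer inequalities cannot both be equalities, because the runs break ties in the same way. So $Q_{j'}>Q'_{j'}$, and the $j'$th term decreases by $1$. Thus $\Delta$ does not increase. Applying these facts with the two runs in either order proves (i).

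(ii) Let $Q'$ be the closed run, and assume inductively that $Q\le Q'$ outside $P$. This could fail only when $Q$ routes a request to some $j\notin P$ with $Q_j=Q'_j$. Every other open replica $i$ then has $Q'_i\ge Q_i\ge Q_j=Q'_j$, with equality throughout only if $j$ wins the tie. So $Q'$ also routes the request to $j$. ■

**Proof [Proof of Lemma 8]** Put $a=1+\delta/g$, $\Psi=\sum_j\psi_j$ and $\Phi(Q)=\sum_j\psi_ja^{(Q_j-\kappa)^+}$. Consider a round with initial vector $Q$ and peak $X$.

A request $r$ of height $q>\kappa$ increases $\Phi$ by $\psi_{j_r}(a-1)a^{q-1-\kappa}$, and each of its replicas $j$ has $X_j\ge q-1$. Other requests do not change $\Phi$. By (1),
$$\Phi(X)-\Phi(Q)\le(a-1)\sum_ja^{(X_j-\kappa)^+}\sum_r\psi_{j_r}\pi_{r,j}\le\delta(1-\delta)\Phi(X).$$
So $\Phi(X)\le\Phi(Q)/(1-\delta+\delta^2)$.

After service the potential is at most $a^{-g}\Phi(X)+\Psi\le\Phi(X)/(1+\delta)+\Psi$. Since $(1+\delta)(1-\delta+\delta^2)=1+\delta^3$, we obtain
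$$\Phi(X^{t+1})\le\frac{\Phi(X^t)+(1+\delta)\Psi}{1+\delta^3},\qquad\Phi(X^1)\le2e^{\delta M/g}\Psi .$$
For $t\ge1+2M/(g\delta^2)$ this gives $\Phi(X^t)\le2\Psi+(1+\delta)\Psi/\delta^3\le2\Psi/\delta^3$. The lemma follows from $a\ge e^{\delta/2g}$. ■

## Appendix C. Missing proofs from Section 3.2

**Proof [Proof of Lemma 11]** Let $\ell=\lceil1/\delta\rceil$. Suppose that $\ell$ datasets, all hot in the given round, have the same first replica. They lie inside a set of at most $1+\sum(d_x-1)$ servers. Their number of requests exceeds
$$(1+\delta)b\sum(d_x-1)\ge b\Big(1+\sum(d_x-1)\Big),$$
so $F$ fails.

Take $m=\lceil\gamma n\rceil$ hot datasets. A given server is the first replica of exactly $\ell$ of them with probability
$$\binom m\ell n^{-\ell}(1-1/n)^{m-\ell}\ge\tfrac14(\gamma/\ell)^\ell\ge L^{-80/\delta^3}.$$
Lemma 19 gives $\Pr[F]\le\exp(-nL^{-80/\delta^3})\le e^{-L}$. ■

**Proof [Proof of Lemma 12]** Fix $v$. Let $W$ be the sum of $\prod_{i=1}^Lw_{x_i}$ over all ordered $L$-tuples of distinct light trapped datasets that have a replica on $v$. If the conclusion fails at $v$, then $W\ge(\delta g-g/L)^L\ge(\delta g/2)^L$.

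Fix a tuple of distinct light datasets and delete their requests, of which there are at most $g$. Let $H'$ be the set of servers with a late peak of at least $\kappa$ in the resulting run. Then:

- $H\subseteq H'$, by Lemma 7;
- $F$ implies $|H'|\le\gamma n$, by (3);
- $H'$ is independent of the replicas of the tuple.

For the tuple to be counted, each of its datasets needs one replica on $v$ and all its other replicas in $H'$. So the probability that $F$ holds and the tuple is counted is at most $(d\gamma/n)^L$.

Since $\sum_xw_x\le2\tau gn$, we get $\mathbb E[W\mathbf 1_F]\le(2L^4g\gamma)^L$. Markov's inequality and a union bound over $v$ bound the failure probability by $n(4L^4\gamma/\delta)^L\le nL^{-L}\le e^{-2L}$. ■

Lemma 13 needs a sparsity estimate. Put $z=3L^6\gamma n$. The point of the estimate is that its error $z$ is much smaller than $p$.

**Lemma 21 (Sparsity)** *Fix $P\subseteq[n]$ and weights $0\le u_x\le d_x-1$ with $\sum_xu_x\le L^6n$. Let $u(S)$ be the total weight of the datasets inside $S$. With probability at least $1-e^{-\gamma n}$, every $C\subseteq[n]$ with $|P\cup C|\le\rho n$ satisfies*
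$$u(P\cup C)\le(1+3\delta)|C|+z .$$

**Proof** Let $\theta=(1-\delta)\ln(1/\rho)\ge1$. For a fixed $S$ with $|S|\le\rho n$, the inequality $e^y-1\le ye^y$ gives
$$\ln\mathbb Ee^{\theta u(S)}\le\sum_x\rho^{d_x}\theta u_xe^{\theta(d_x-1)}=\theta\sum_xu_x\rho^{1+\delta(d_x-1)}\le\theta z/3 .$$
Also $e^{-\theta(1+3\delta)}\le\gamma$, because $(1-\delta)(1+3\delta)\ge1+\delta$. By Markov's inequality and a union bound, the failure probability is at most
$$e^{-2\theta z/3}\sum_C\gamma^{|C|}\le e^{-2\theta z/3+\gamma n}\le e^{-\gamma n}.\qquad■$$

**Proof [Proof of Lemma 13]** Extend $N(K)$ to a fixed set $P$ of $p$ servers. Let $Y$ be the run with $P$ closed. It discards all requests of $K$. Let $H_Y$ be the set of open servers with a late peak of at least $\kappa+g$ in $Y$.

Let $V$ be the set of servers of $P$ that hold a replica of some heavy dataset $x\notin K$ that is inside $P\cup H_Y$. By Lemma 7(ii), $H\subseteq P\cup H_Y$. So every $K$-exposed server of $P$ belongs to $V$.

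*Step 1: symmetry.* Apply a permutation of $P$ to the replica locations of all datasets outside $K$. This preserves their distribution, leaves $Y$ unchanged, and permutes $V$. Given its size, $V$ is therefore a uniformly random subset of $P$. Hence
$$\Pr[U\subseteq V\text{ and }|V|\le\beta p]\le\beta^{|U|}.$$

Now apply Lemma 21 to $P$ with $2\tau+1$ weight functions, each zero where not specified:

- for each round $t$, $u_x=w_{x,t}/((1+\delta)b)$ on the datasets outside $K$ that are not hot in that round;
- $u_x=1$ on the heavy datasets outside $K$.

These involve only datasets outside $K$, so the conditioning does not affect them. All the conclusions hold except with probability $3\tau e^{-\gamma n}$. It remains to show that they and $F$ together imply $|V|\le\beta p$.

*Step 2: the closed system is almost feasible.* Fix a round. For $C\subseteq[n]\setminus P$, let $f(C)$ count the requests of this round that are inside $P\cup C$ and belong to non-hot datasets outside $K$. We claim that
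$$f(C)\le(1+5\delta)b|C|+gz.\tag{4}$$
If $|P\cup C|\le\rho n$, this follows from Lemma 21. Otherwise $|C|\ge\rho n/2\ge p/\delta$, and $F$ gives $f(C)\le b(|C|+p)\le(1+\delta)b|C|$.

Let $C^*$ maximize $f(C)-(1+6\delta)b|C|$. The maximum is nonnegative, so (4) gives $\delta b|C^*|\le gz$, and then $f(C^*)\le2gz/\delta$.

Delete the requests counted by $f(C^*)$ and all requests of hot datasets. On $F$, a dataset has at most $db\le Lg$ requests in a round. So the number deleted from this round is at most
$$2gz/\delta+Lg\gamma n\le L^7g\gamma n .$$
By the maximality of $C^*$, the number of surviving requests whose open replicas all lie in a set $C$ is at most
$$f(C\cup C^*)-f(C^*)\le(1+6\delta)b|C|\le(1-\delta)g|C| .$$
The surviving requests are thus $(1-\delta)g$-feasible in the closed system.

*Step 3: few servers become high.* Make these deletions in every round, and call the resulting closed run $Y'$. By (3), at most $\gamma n$ servers have a late peak of at least $\kappa$ in $Y'$.

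By Lemma 7(i), at all times $Y\ge Y'$ and $\sum_j(Y_j-Y'_j)\le2L^{10}g\gamma n$. So at each of the $\tau$ late peaks, at most $2L^{10}\gamma n$ servers have $Y_j-Y'_j\ge g$. It follows that
$$|H_Y|\le3L^{13}\gamma n\le\rho n/2 .$$

In particular $|P\cup H_Y|\le\rho n$. The last weight function then shows that at most $2|H_Y|+z\le7L^{13}\gamma n$ heavy datasets outside $K$ are inside $P\cup H_Y$. Each has at most $L$ replicas. Since $p\ge\delta\rho n/3$,
$$|V|\le7L^{14}\rho^{1+\delta}n\le L^{15}\rho^\delta p=\beta p.\qquad■$$

**Proof [Proof of Lemma 14]** The number of replicas of heavy datasets on a server is binomial with mean at most $2L^6$. So, except with probability $n2^{-12L^6}\le e^{-2L}$, the graph $\Gamma$ has maximum degree at most $12L^7\le L^8$.

*Step 1: there is no witness.* Call a set of datasets *connected* if it is connected under the relation of sharing a server. A *witness* is a connected set $K$ of heavy datasets, together with a set $U\subseteq N(K)$ of $K$-exposed servers, such that
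$$L\le|U|\le L^{13}\qquad\text{and}\qquad|K|\le6|U|/\delta .$$

A given spanning tree on $m$ datasets is realized with probability at most $(d^2/n)^{m-1}$, as one sees by revealing the datasets from the root outwards. There are at most $2L^5n$ heavy datasets, and each $m$-set has $m^{m-2}$ spanning trees. So the expected number of connected sets of $m$ heavy datasets is at most
$$\Big(\frac{2eL^5n}{m}\Big)^m m^{m-2}\Big(\frac{L^2}n\Big)^{m-1}\le nL^{8m}.$$

Given $K$ and its replicas, with $|K|\le6u/\delta$, there are at most $(6eL/\delta)^u\le L^{2u}$ choices of $U$ of size $u$. For $u\le L^{13}$ we have $|N(K)|\le L^{15}\le p$ and $3\tau e^{-\gamma n}\le\beta^u$. By Lemma 13, the probability that $F$ holds and a witness exists is at most
$$\sum_{u\ge L}2nL^{48u/\delta}\cdot L^{2u}\cdot2\beta^u=4n\sum_{u\ge L}L^{(17-12/\delta)u}\le e^{-2L}.$$
Assume from now on that the degree bound holds and that there is no witness.

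*Step 2: balls are small.* Put $\eta=\delta/3$, and let $R$ be the least integer with $(1+\eta)^R\ge L^{11}$. Take a breadth-first search tree of $\Gamma$ from any $v$. Let $i_r$ count the vertices of depth $r$ that have a child, and put $I_r=\sum_{s<r}i_s$. We claim that
$$i_r\le\eta I_r+L\qquad\text{for all }r<R.\tag{5}$$
If (5) holds at all depths below $r$, then $I_r\le L((1+\eta)^r-1)/\eta$.

Suppose (5) first fails at depth $r$. Then $r\ge1$. Choose a set $U$ of $u=\lfloor\eta I_r\rfloor+L+1$ vertices of depth $r$ that have a child. The bound on $I_r$ gives $L\le u\le L^{13}$.

Together with the $I_r$ shallower vertices that have a child, $U$ forms a tree on at most $2u/\eta=6u/\delta$ vertices. For each edge of this tree, choose a heavy trapped dataset with replicas on both ends. The chosen datasets form a connected set $K$ with $U\subseteq N(K)$.

Every dataset of $K$ has a replica at depth less than $r$, so it has none at depth $r+1$. The dataset that joins a vertex of $U$ to its child is therefore outside $K$. Thus all of $U$ is $K$-exposed, and $(K,U)$ is a witness. This contradiction proves (5).

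It follows that every ball of radius $R$ has size at most
$$1+L^8I_R\le D,\qquad\text{where }D:=L^{10}(1+\eta)^R .$$
We have $D\le2L^{21}$ and $D\le\frac12(1+\eta)^{2R}\le\frac12(1+\delta)^R$. A ball of radius $(q+1)R$ has at most $D^{q+1}$ vertices. Hence
$$\sum_j(1+\delta)^{-\mathrm{dist}(v,j)}\le\sum_{q\ge0}D^{q+1}(1+\delta)^{-qR}\le2D\le L^{22}.\qquad■$$

**Proof [Proof of Corollary 3]** Take $\delta=1/(8(g-1))$, so that $b=g-1$. Take $L=\lceil\max\{g\ln n,\delta^{-4}\}\rceil$ and queue capacity $q=\lfloor250\delta^{-4}g\ln L\rfloor+1\le gL^2$.

Fix a request and consider the $2\tau$ rounds ending with its round, padding with empty rounds if necessary. The bounded system is GREEDY run on the accepted requests. By Lemma 7, it is dominated by the run of Theorem 10 on all requests of the window. A rejection forces a final peak of at least $q$ in that run. By Lemma 20 and Theorem 10, this has probability at most $2\tau\cdot O(n^{2-g})+e^{-L}$. ■

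**Proof [Proof of Corollary 4]** We may assume $d\le n$. Put $c=(1-\epsilon)(1-1/e)$. As in Ahmadian et al. (2023), we first show that the placement expands.

For a set $K$ of at most $\lceil n/d\rceil$ datasets, $\mathbb E|N(K)|\ge(1-1/e)\min\{d|K|,n\}$, and this minimum is at least $d|K|/2$. By Lemma 19, the inequality
$$|N(K)|\ge c\min\{d|K|,n\}$$
fails with probability at most $e^{-\epsilon^2d|K|/8}\le n^{-12|K|}$. With probability at least $1-n^{-10}$ it holds for all such $K$, and hence for all larger $K$ too.

Let $B$ be the maximum response time of the benchmark. Fix $S$, and let $K$ be the set of datasets inside $S$. The benchmark serves $K$ on at most $\min\{d|K|,n\}\le|S|/c$ servers. So at most $(\ell+B)|S|/c$ requests inside $S$ arrive in any interval of length $\ell$.

After stretching time by the factor $1/c$, we thus have $B_h\le B/c$. Speed $1+\epsilon$ in stretched time is speed $(1+\epsilon)/c$ in real time, so Theorem 9 gives the result. ■

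## Appendix D. Missing proofs from Section 3.3

**Proof [Proof of Theorem 15, Part 1]** Draw $n$ distinct datasets uniformly from a very large collection, and request each one $k$ times consecutively. Lemma 20 and the integrality of flows give $\mathrm{OPT}\le3k$ with probability $1-o(1)$.

For a large enough collection, with probability $1-o(1)$ over $h$, the conditional law of the $n$ replica pairs is within $o(1)$ in total variation of independent uniform pairs. The placement and the names of the datasets can therefore be treated as internal randomness of the router.

After the $k$ requests for a dataset have been routed, put one ball on a replica that received at least $k/2$ of them. This is an online two-choice algorithm for $n$ balls. Azar et al. (1999) show that every such algorithm has maximum load at least $\log_2\ln n-O(1)$ with probability $1-o(1)$. ■

**Proof [Proof of Theorem 15, Part 2]** Request datasets $1,\dots,\lfloor n/4\rfloor$, in this order, at each of the times $1,\dots,\lceil\ln^2n\rceil$. At speed $1$ this is the process in rounds with $g=1$.

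The datasets are the edges of a subcritical random multigraph. With probability $1-o(1)$, no component has more edges than vertices. Each dataset can then be given its own server, so $\mathrm{OPT}=1$.

*A long path.* Let $\ell=\lfloor\ln n/(10\ln\ln n)\rfloor$. We find distinct servers $v_0,\dots,v_{2\ell}$ and datasets $x_1,\dots,x_{2\ell}$ such that:

- $N(x_i)=\{v_{i-1},v_i\}$;
- the first replica of $x_i$ is the one nearer to $v_\ell$;
- on each half of the path, datasets nearer to $v_\ell$ are requested later.

Split the servers into nearly equal classes $0,\dots,2\ell$. Split the datasets into $2\ell$ nearly equal intervals, and label the intervals $1,\dots,2\ell$ consistently with the required order. Let $S_0$ be class $0$. Let $S_i$ consist of the servers of class $i$ that are joined to $S_{i-1}$ by a correctly oriented dataset of interval $i$.

Given $S_{i-1}$, each server of class $i$ lies in $S_i$ with probability $\Omega(|S_{i-1}|/(n\ell))$. Apply Lemma 19 successively. With probability $1-o(1)$, for an absolute constant $c>0$ and all $i\le2\ell$,
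$$|S_i|\ge n(c/\ell^2)^{i+1}\ge\sqrt n .$$
So the path exists.

*The staircase.* Delete all other datasets, which only lowers the queues. The queues start at zero and all rounds are identical. By Lemma 7, the queue vector $Q$ at the start of a round is therefore nondecreasing in time. If it changes in each of the first $(2\ell+1)\ell$ rounds, then some queue reaches $\ell$.

Otherwise $Q$ reaches a fixed point, at which no server receives two requests in a round. In particular, $v_\ell$ does not receive both $x_\ell$ and $x_{\ell+1}$. By symmetry, suppose that $x_\ell$ goes to $v_{\ell-1}$. Then $x_i$ goes to $v_{i-1}$ for every $i\le\ell$.

For $i<\ell$, neither $v_{i-1}$ nor $v_i$ has received a request in the current round when $x_i$ arrives, and a tie would favor $v_i$. So $Q_{v_i}>Q_{v_{i-1}}$, and hence $Q_{v_{\ell-1}}\ge\ell-1$. ■

## Appendix E. Missing proofs from Section 4

**Proof [Proof of Lemma 17]** Write $\langle\cdot\rangle$ for an average over servers. Put $c=\alpha k=1/250$, $s_j=\sinh(\alpha y_j)$ and $\phi_t=\langle\cosh(\alpha y)\rangle$. Let $D(s)=n^{-2}\sum_{i,j}|s_i-s_j|$. We first show that
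$$D(s)\ge(\phi_t-1)/3.\tag{6}$$

Let $\zeta$ be a median of the numbers $\alpha y_j$. By symmetry, assume $\zeta\ge0$. Then $A:=\langle|s-\sinh\zeta|\rangle\le D(s)$, because a median minimizes the mean absolute deviation. If $\zeta>0$, then every $w<\zeta$ satisfies
$$\sinh\zeta-\sinh w\ge(\zeta-w)\frac{\sinh\zeta}{2\zeta}.$$
This is immediate for $-\zeta\le w\le0$. For other $w$ it follows because $\sinh(w)/w$ increases with $|w|$.

Since $\langle y\rangle=0$, we have $\langle(\zeta-\alpha y)^+\rangle\ge\zeta$, and so $A\ge\frac12\sinh\zeta$. Therefore $\phi_t-1\le\langle|s|\rangle\le A+\sinh\zeta\le3A$, which proves (6).

Suppose request $t+1$ is for $x$ and goes to server $J$. Each $y_j$ changes by $\mathbf 1\{j=J\}-1/n$. Taylor's theorem gives
$$\frac n\alpha(\phi_{t+1}-\phi_t)\le f(y_J)-\langle s\rangle+\alpha\phi_t,$$
where $f(w)=\sinh(\alpha w)+\alpha\cosh(\alpha w)$ is increasing.

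Run the first $t$ requests with those for $x$ deleted. Let $y'$ be the resulting load vector minus $t/n$, and put $s'_j=\sinh(\alpha y'_j)$. By Lemma 7, $y'\le y\le y'+k$. Moreover, $y'$ is independent of $h(x,1)$ and $h(x,2)$.

With $w=\min\{y'_{h(x,1)},y'_{h(x,2)}\}$, we have $y_J\le w+k$. Hence
$$f(y_J)\le\sinh(\alpha w)+4c\cosh(\alpha w).$$
Given $y'$, the right side has expectation at most $\langle s'\rangle-\frac12D(s')+8c\langle\cosh(\alpha y')\rangle$.

The following hold pointwise:
$$\langle s'\rangle\le\langle s\rangle,\qquad\langle\cosh(\alpha y')\rangle\le2\phi_t,\qquad D(s')\ge D(s)-4c\phi_t .$$
The last uses $|s_j-s'_j|\le2c\cosh(\alpha y_j)$. Combining these bounds with (6),
$$\frac n\alpha\,\mathbb E[\phi_{t+1}-\phi_t]\le\frac16-\Big(\frac16-19c\Big)\mathbb E\phi_t\le\frac16-\frac{\mathbb E\phi_t}{12}.$$
Since $\phi_0=1$, induction gives $\mathbb E\phi_t\le2$. ■

**Proof [Proof of Lemma 18]** Let $W$ be the sum of $\prod_{i=1}^qa_{x_i}$ over all ordered $q$-tuples of distinct datasets whose first two replicas lie in $H_{\ell+2k}$. Since $a_x\le k$, the event $Z_{\ell+2k}\ge qk+s$ implies $W\ge s^q$.

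Fix a tuple and delete all its requests, of which there are at most $qk$. Let $H'$ be the set of servers with final load at least $\lceil T/n\rceil+\ell$ in the resulting run. By Lemma 7, $H'\subseteq H_\ell$ and $|H_{\ell+2k}\setminus H'|\le q/2$.

If the tuple is counted, we can mark $q/2$ of its $2q$ random replicas so that every unmarked one lies in $H'$ or shares a server with a marked one. There are at most $4^q$ ways to mark, and $H'$ is independent of these replicas. So the probability that $|H_\ell|\le\nu$ and the tuple is counted is at most $4^q(2\nu/n)^{3q/2}$.

Since $\sum_xa_x\le m$, we get $\mathbb E\big[W\mathbf 1\{|H_\ell|\le\nu\}\big]\le\big(4m(2\nu/n)^{3/2}\big)^q$. Markov's inequality completes the proof. ■
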